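\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\R}{\mathbb R}

\title{Sharp robustness of generalized empirical likelihood to approximate moment conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far a generalized empirical likelihood (GEL) estimator can move when the moment function is replaced by an approximation. For every convex criterion, every number $p\ge2$ of finite moments and every speed of approximation, we give an expansion of the estimator whose remainder cannot be improved. This yields necessary and sufficient conditions for robustness and for consistency. Empirical likelihood, for instance, is robust in all models if and only if the approximation error is $O(n^{-1/p})$, and consistent in all models if and only if it is $O(n^{-1/(2p)})$. We also strengthen the maximum entropy interpretation of GEL into a statement about the exact posterior distribution.
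\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations with unknown law $\mu_0$, and let $\theta_0\in\Theta\subset\R^d$ be identified by the equation
$$\int\Phi(\theta_0,x)\,d\mu_0(x)=0,$$
where $\Phi$ takes values in $\R^k$. Generalized empirical likelihood estimates $\theta_0$ by reweighting the sample until the equation holds, at a cost governed by a convex criterion $\Lambda$. The family contains empirical likelihood (EL) \cite{Owe91,QL94}, exponential tilting (ET) \cite{KS97} and the continuous updating estimator (CUE) \cite{HHY96}. When $\Phi$ is known, its asymptotic theory is given in \cite{NS04} for smooth moment functions and in \cite{PS11} for nonsmooth ones.

Rochet \cite{Roc12} proved two theorems on this family. The first says that maximum entropy on the mean (MEM) \cite{GG97}, with independent weights of law $\nu$, is the GEL method whose criterion is the log-Laplace transform of $\nu$. The second compares the estimator $\hat\theta$ with the estimator $\hat\theta_m$ computed from an approximation $\Phi_m$ of $\Phi$. If $\Phi$ and its first two derivatives have an envelope in $L^4$, if they are approximated in $L^4$ with error $O(\varphi_m^{-1})$, and if $\Lambda''$ is bounded, then
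\begin{equation}\label{old}
n\|\hat\theta_m-\hat\theta\|^2=O_P(n\varphi_m^{-2})+o_P(1).
\end{equation}
The condition on $\Lambda''$ excludes both EL and ET. Related sufficient conditions are given in \cite{Roc10} for the generalized method of moments and in \cite{LR09} for linear inverse problems.

An approximate constraint is a form of misspecification, and two regimes have been well studied. For errors of order $n^{-1/2}$, efficient estimators acquire a linear bias \cite{New85,AGS17}; see also \cite{KOE13} for perturbations of the law of that order. For a fixed error and unbounded moment functions, Schennach \cite{Sch07} showed that EL can lose $\sqrt n$-consistency, and Ghosh and Chaudhuri \cite{GC19} described how its weights concentrate on extreme observations.

Our main result covers the whole range between these regimes, for every criterion. We expand $\hat\theta_m-\hat\theta$ into the linear bias and a remainder with an explicit rate, and we prove a matching lower bound. This tells exactly when \eqref{old} holds. With four moments, it holds at all speeds if and only if $\Lambda(s)=O(s^4)$. It holds for EL if and only if $\varphi_m^{-1}=O(n^{-1/4})$, and for ET if and only if $\varphi_m^{-1}=O(n^{-1/4}\log n)$. Both estimators can even be inconsistent although $\Phi_m$ converges uniformly to $\Phi$. To our knowledge, neither the rate nor these thresholds were known.

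We also revisit the first theorem of \cite{Roc12}. MEM replaces conditioning by an entropic projection, and the usual justification is a large deviation principle, which is accurate on the logarithmic scale only \cite{GG97,BC12}. We carry out the conditioning itself and show that GEL gives the resulting likelihood with vanishing relative error.\bigskip

Section \ref{s2} presents the model and the result on the exact posterior. The main theorem, the lower bound and their consequences are stated in Section \ref{s3}. Section \ref{s4} contains the proofs.

\section{Estimation under the exact constraint}\label{s2}

We write $\mu[h]=\int h\,d\mu$ and $\|h\|_\Theta=\sup_{\theta\in\Theta}\|h(\theta)\|$. The empirical measure is $\Pn$. A vector $u\in\R^n$ is treated as a function of the index, so that $\Pn[uh]=n^{-1}\sum_iu_ih(X_i)$. Moment functions are jointly measurable, and probabilities are outer probabilities where needed. Fix $p\in[2,\infty)$, and let $p'=p/(p-1)$ and $g(\theta)=\mu_0[\Phi(\theta,.)]$. Our hypotheses are the following.
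\begin{description}
\item H.1. $\Theta$ is compact, and $\theta_0$ is an interior point and the only zero of $g$.
\item H.2. For each $\theta$, the map $\Phi(.,x)$ is continuous at $\theta$ for $\mu_0$-almost every $x$. Moreover, $\|\Phi(.,x)\|_\Theta\le\kappa(x)$ with $\mu_0[\kappa^p]<\infty$.
\item H.3. $g$ is differentiable at $\theta_0$, its Jacobian $G\in\R^{k\times d}$ has rank $d$, and $V=\mu_0[\Phi(\theta_0,.)\Phi(\theta_0,.)^\top]$ is invertible.
\item H.4. For every sequence $\eta_n\to0$,
$$\sup_{\|\theta-\theta_0\|\le\eta_n}\frac{\|\Pn[\Phi(\theta,.)-\Phi(\theta_0,.)]-G(\theta-\theta_0)\|}{n^{-1/2}+\|\theta-\theta_0\|}=o_P(1).$$
\end{description}
H.4 is an equicontinuity condition in the style of \cite{PP89}, and it allows discontinuous moment functions. By the mean value inequality, it holds if $\Phi(.,x)$ is continuously differentiable near $\theta_0$ and its derivative has an integrable envelope. We set
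$$J=G^\top V^{-1}G,\qquad M=J^{-1}G^\top V^{-1}.$$

\subsection{Generalized empirical likelihood}

A \emph{criterion} is a lower semicontinuous convex function $\Lambda:\R\to(-\infty,+\infty]$ such that $\Lambda(s)=s+s^2/2+o(s^2)$ as $s\to0$. Nothing is required of its growth or of the size of its domain. Let
\begin{equation}\label{dual}
L(\theta)=\sup_{(\gamma,\lambda)\in\R\times\R^k}\left\{\gamma-\Pn\left[\Lambda(\gamma+\lambda^\top\Phi(\theta,.))\right]\right\}.
\end{equation}
The GEL estimator $\hat\theta$ is any point of $\Theta$ with $L(\hat\theta)\le\inf_\Theta L+n^{-2}$. The tolerance avoids assuming that a minimizer exists.

The cost of giving the weight $1+u$ to an observation is
$$F(u)=\sup_{s\in\R}\{s(1+u)-\Lambda(s)\}.$$
By convex duality (see Section \ref{prel}), with $\min\emptyset=+\infty$,
\begin{equation}\label{primal}
L(\theta)=\min\left\{\Pn[F(u)]:\ u\in\R^n,\ \Pn[u]=0,\ \Pn[(1+u)\Phi(\theta,.)]=0\right\}.
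\end{equation}

\subsection{Maximum entropy and the exact posterior}

Let $\nu$ be a law on $\R$ with mean and variance one, whose log-Laplace transform $\Lambda_\nu$ is finite near zero. Theorem 2.1 of \cite{Roc12} states that, when the problem is feasible, the MEM estimator with prior $\nu^{\otimes n}$ minimizes \eqref{dual} for $\Lambda=\Lambda_\nu$. The exponential, Poisson and Gaussian laws give EL, ET and CUE respectively.

To define an actual posterior, keep the sample fixed. Draw independently $W\sim\nu^{\otimes n}$, a standard Gaussian vector $\xi\in\R^{k+1}$, and $\theta$ from a continuous density $\rho$ on $\Theta$ with $\rho(\theta_0)>0$. Put
$$T_\theta=\Big(\sum_{i=1}^nW_i-n,\ \sum_{i=1}^nW_i\Phi(\theta,X_i)\Big)+\sigma_n\xi.$$
If $\nu$ has a log-concave density, we take $\sigma_n=0$. The event $T_\theta=0$ then says that the weighted empirical measure has mass one and satisfies the moment condition. For other priors, such as the Poisson law, this may be impossible. We then take $\sigma_n=\log n$, which is negligible compared with the size $\sqrt n$ of the fluctuations.

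Let $\ell_n(\theta)$ be the value at zero of the continuous density of $T_\theta$ given $\theta$. The proof shows that, with probability tending to one, these densities exist and are bounded uniformly in $\theta$. The \emph{exact posterior} is the limit as $\eta\to0$ of the law of $\theta$ given $\|T_\theta\|\le\eta$. Its density is proportional to $\rho\,\ell_n$.

\begin{theorem}\label{bayes}
Assume H.1 to H.4, and that the covariance matrix of $\Phi(\theta,X_1)$ is invertible for all $\theta\in\Theta$. Let $\Lambda=\Lambda_\nu$. For every $R>0$,
$$\sup_{\|\theta-\theta_0\|\le Rn^{-1/p}}\left|(2\pi n)^{(k+1)/2}(\det V)^{1/2}\,\ell_n(\theta)\,e^{nL(\theta)}-1\right|=o_P(1).$$
Moreover, the total variation distance between the exact posterior and $\mathcal N(\hat\theta,(nJ)^{-1})$ is $o_P(1)$, and the posterior mean equals $\hat\theta+o_P(n^{-1/2})$.
\end{theorem}

Thus the Bayesian interpretation extends from the minimizer of $L$ to the function $e^{-nL}$, on a region which for $p>2$ is much larger than the scale $n^{-1/2}$ of the posterior. Posteriors for moment models have been studied for particular constructions, namely Dirichlet-type priors \cite{BSS19}, Gaussian processes \cite{FS21} and the exponentially tilted empirical likelihood \cite{Sch05,CSS18}. The theorem applies to any law $\nu$ as above. Its proof uses the classical saddlepoint tilting argument \cite{Dan54}.

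\section{The effect of an approximate operator}\label{s3}

Let $m=m_n\to\infty$. Define $L_m$ and $\hat\theta_m$ as $L$ and $\hat\theta$, with $\Phi_m$ in place of $\Phi$. We take the approximations to be deterministic. If they are random and independent of the sample, the results apply conditionally on them. We add two hypotheses.
\begin{description}
\item H.5. $\|\Phi_m(.,x)-\Phi(.,x)\|_\Theta\le\kappa_m(x)$ with $\mu_0[\kappa_m^p]\to0$.
\item H.6. H.4 holds for $\Phi_m$, with the same matrix $G$.
\end{description}
Neither imposes a speed of convergence. The approximation enters the result only through
$$b_m=\mu_0[\Phi_m(\theta_0,.)]\qquad\text{and}\qquad e_m=\inf_{\theta\in\Theta}\|\mu_0[\Phi_m(\theta,.)]\|\le\|b_m\|.$$
The criterion enters through the largest change of weight available at cost $t$,
$$\psi(t)=\sup\{|u|:F(u)\le t\}.$$
For $\varepsilon\ge0$, define the rate
\begin{equation}\label{rate}
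r_n(\varepsilon)=\sup_{1\le t\le n\delta^2}\psi(t)\left(\frac{\delta^2}{t}\right)^{1-1/p},\qquad\text{where }\delta=\max(\varepsilon,n^{-1/2}).
\end{equation}
To read this formula, note that a total cost $\delta^2$ allows a change $\psi(t)$ in the weights of a fraction $\delta^2/t$ of the sample. With $p$ moments, these observations can be almost as large as $(\delta^2/t)^{-1/p}$. The function $r_n$ is nondecreasing, and for every criterion
\begin{equation}\label{univ}
r_n(\varepsilon)\le\psi(1)\,\delta^2n^{1/p}.
\end{equation}

\begin{theorem}[Robustness for every criterion]\label{upper}
Under H.1 to H.6, for every criterion $\Lambda$, we have $\hat\theta=\theta_0-M\,\Pn[\Phi(\theta_0,.)]+o_P(n^{-1/2})$ and
$$\hat\theta_m-\hat\theta=-Mb_m+o_P\left(n^{-1/2}+\|b_m\|+r_n(e_m)\right).$$
\end{theorem}

If $\sqrt n\,b_m$ is bounded, \eqref{univ} shows that the remainder is $o_P(n^{-1/2})$, and we recover the bias formula known from \cite{New85,AGS17}. In that case $\hat\theta_m-\hat\theta=o_P(n^{-1/2})$ if and only if $\sqrt n\,Mb_m\to0$, however slowly $\kappa_m$ tends to zero.

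The term $r_n(e_m)$ matters only when it is not $O(e_m+n^{-1/2})$. The next theorem shows that it is then optimal, even in a linear model.

\begin{theorem}[Lower bound]\label{lower}
Let $\Lambda$ be a criterion and let $\varepsilon_n$, $a_n$ be positive sequences tending to zero. Suppose that $r_n(\varepsilon_n)/(\varepsilon_n+n^{-1/2})\to\infty$ along an infinite set $I\subset\mathbb N$. Take $\Theta=[-1,1]$, $m_n=n$ and, for $x=(y,z)\in\R^2$,
$$\Phi(\theta,x)=(y-\theta,\ z),\qquad\Phi_m(\theta,x)=(y-\theta,\ z-\varepsilon_m).$$
There is a law $\mu_0$, not depending on $n$, for which H.1 to H.6 hold with $\theta_0=0$ and $\kappa_m=e_m=\|b_m\|=\varepsilon_m$, and for which, along an infinite subset of $I$,
$$\mathbb P\left(|\hat\theta_m-\hat\theta|\ge\min\{1/8,\ a_nr_n(\varepsilon_n)\}\right)\to1.$$
\end{theorem}

Given a positive sequence $\varepsilon_n\to0$, call a model \emph{admissible} if it satisfies H.1 to H.6 with $\mu_0[\kappa_m^p]=O(\varepsilon_n^p)$. Here $\varepsilon_n$ plays the role of $\varphi_m^{-1}$ in \eqref{old}.

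\begin{corollary}\label{cor}
Let $\Lambda$ be a criterion.
\begin{enumerate}
\item[(i)] The bound $n\|\hat\theta_m-\hat\theta\|^2=O_P(n\varepsilon_n^2)+o_P(1)$ holds in every admissible model if and only if $r_n(\varepsilon_n)=O(\varepsilon_n+n^{-1/2})$.
\item[(ii)] $\hat\theta_m$ is consistent in every admissible model if and only if $r_n(\varepsilon_n)=O(1)$.
\item[(iii)] Each of these two properties holds for all sequences $\varepsilon_n\to0$ if and only if $\Lambda(s)=O(|s|^p)$ as $|s|\to\infty$. For $\Lambda=\Lambda_\nu$, this is equivalent to $\int\exp(c|w|^{p'})\,d\nu(w)<\infty$ for some $c>0$.
\end{enumerate}
\end{corollary}

Assumptions A.1 to A.8 of \cite{Roc12} imply H.1 to H.6 with $p=4$, the conditions H.4 and H.6 following from the mean value inequality. Its assumption A.9, that $\Lambda''$ is bounded, implies $\Lambda(s)=O(s^2)$. The corollary therefore contains Theorem 3.1 of \cite{Roc12}, and shows that two moments suffice under A.9. For $p=4$, the model of Theorem \ref{lower} satisfies A.1 to A.8. Hence $\Lambda(s)=O(s^4)$ is the weakest condition that can replace A.9 in that theorem.

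The rates are easy to compute. For $t\ge1$, the order of $\psi(t)$ is $\sqrt t$ for CUE, $t^{1-1/q}$ when $\Lambda(s)\asymp|s|^q$ at infinity, $t/\log(1+t)$ for ET and $t$ for EL. For $q>p>2$ and $\varepsilon\ge n^{-1/2}$, this gives the following table.

\begin{center}\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{l|c|c|c}
Criterion & Order of $r_n(\varepsilon)$ & (i) holds iff $\varepsilon_n$ is & (ii) holds iff $\varepsilon_n$ is\\\hline
CUE & $\varepsilon^{2-2/p}$ & $o(1)$ & $o(1)$\\
$\Lambda\asymp|s|^q$ & $\varepsilon^{2-2/q}n^{1/p-1/q}$ & $O\big(n^{-\frac{q-p}{p(q-2)}}\big)$ & $O\big(n^{-\frac{q-p}{2p(q-1)}}\big)$\\
ET & $\varepsilon^2n^{1/p}/\log(1+n\varepsilon^2)$ & $O(n^{-1/p}\log n)$ & $O(n^{-1/(2p)}\sqrt{\log n})$\\
EL & $\varepsilon^2n^{1/p}$ & $O(n^{-1/p})$ & $O(n^{-1/(2p)})$
\end{tabular}
\end{center}

These are worst-case statements over laws with $p$ moments, and a particular law may behave better.

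\section{Proofs}\label{s4}

The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. For $a\in\R^k$, we write $|a|_V^2=a^\top V^{-1}a$.

\subsection{Preliminaries}\label{prel}

Everything in this subsection applies in particular to $\Phi_m=\Phi$, $\kappa_m=0$. Put
$$\bar g(\theta)=\Pn[\Phi_m(\theta,.)],\qquad\Gamma_\theta=(1,\Phi_m(\theta,.))\in\R^{k+1},\qquad K=1+\kappa+\kappa_m.$$
Then $\|\Gamma_\theta\|\le K$, and the constraints in \eqref{primal}, written for $\Phi_m$, read $\Pn[u\Gamma_\theta]=-(0,\bar g(\theta))$.\bigskip

\noindent\emph{The cost function.} $F$ is the conjugate of the nonnegative convex function $\Lambda_0(s)=\Lambda(s)-s$, so $F\ge F(0)=0$. Taking $s=u$ gives $F(u)\ge u^2/2+o(u^2)$. Given $b\in(0,1)$, we have $\Lambda_0(s)\ge bs^2/2$ on some interval $[-s_1,s_1]$, and by convexity $\Lambda_0(s)\ge bs_1|s|/2$ outside it. Thus $F(u)\le u^2/(2b)$ for $|u|\le bs_1/2$. Together with the convexity of $F$, this gives
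\begin{equation}\label{F}
F(u)=\tfrac12u^2+o(u^2)\quad(u\to0),\qquad F(u)\ge c\min(u^2,|u|)\quad(u\in\R).
\end{equation}
So $\psi$ is finite, positive and nondecreasing on $(0,\infty)$. For $R\ge1$, the inequality $F(u/R)\le F(u)/R$ gives $\psi(Rt)\le R\psi(t)$. In particular $\psi(t)\le t\psi(1)$ for $t\ge1$, which proves \eqref{univ}.

Since $F$ has compact sublevel sets, the function $a\mapsto\inf\{\Pn[F(u)]:\Pn[u\Gamma_\theta]=a\}$ is lower semicontinuous, and the infimum is attained when finite. This function is convex, with conjugate $v\mapsto\Pn[\Lambda_0(v^\top\Gamma_\theta)]$. It equals its biconjugate, and evaluation at $a=(1,0)-\Pn[\Gamma_\theta]$ gives \eqref{primal}.\bigskip

\noindent\emph{The sample.} By H.2 and H.5, the functions $K^p$ are uniformly integrable for large $n$. Hence $\Pn[K^p]=O_P(1)$, $\max_iK(X_i)=o_P(n^{1/p})$, and $\Pn[K^p\mathbf 1_{K>R_n}]=o_P(1)$ whenever $R_n\to\infty$. For random sets $A\subset\{1,\dots,n\}$, the bound $\Pn[K^p\mathbf 1_A]\le R^p|A|/n+\Pn[K^p\mathbf 1_{K>R}]$ shows that
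\begin{equation}\label{ui}
|A|=o_P(n)\quad\Longrightarrow\quad\Pn[K^p\mathbf 1_A]=o_P(1).
\end{equation}

We use the uniform law of large numbers \cite[Lemma 2.4]{NM94}: if a function of $(\theta,x)$ has an integrable envelope and is almost surely continuous at each point of the compact set $\Theta$, then its mean is continuous and its empirical mean converges uniformly in probability. Let $S(\theta)$ be the second moment matrix of $(1,\Phi(\theta,X_1))$. Then $g$ and $S$ are continuous and $S(\theta_0)=\mathrm{diag}(1,V)$. Since $\Pn[K\kappa_m]=o_P(1)$, we also have
\begin{equation}\label{ulln}
\|\bar g-g\|_\Theta=o_P(1),\qquad\sup_{\theta\in\Theta}\|\Pn[\Gamma_\theta\Gamma_\theta^\top]-S(\theta)\|=o_P(1).
\end{equation}

With probability tending to one,
\begin{equation}\label{ident}
\|\theta-\theta_0\|\le C\left(\|\bar g(\theta)\|+\|\bar g(\theta_0)\|+n^{-1/2}\right)\quad\text{for all }\theta\in\Theta.
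\end{equation}
Indeed, H.1, H.3 and continuity give $\|g(\theta)\|\ge c\|\theta-\theta_0\|$ on $\Theta$. Choose $\eta_n\to0$ with $\|\bar g-g\|_\Theta=o_P(\eta_n)$. This proves \eqref{ident} for $\|\theta-\theta_0\|>\eta_n$. For the other values of $\theta$, use H.6 and the injectivity of $G$.

By Chebyshev's inequality and $\mu_0[\kappa_m^2]\to0$,
\begin{equation}\label{g0}
\bar g(\theta_0)=\Pn[\Phi(\theta_0,.)]+b_m+o_P(n^{-1/2}).
\end{equation}
Finally, define $\theta^*=\theta_0-M\bar g(\theta_0)$ and $\zeta=\bar g(\theta_0)+G(\theta^*-\theta_0)$. The point $\theta^*$ lies in $\Theta$ with probability tending to one. Since $G^\top V^{-1}\zeta=0$,
\begin{equation}\label{pyth}
|\bar g(\theta_0)+G(\theta-\theta_0)|_V^2=|\zeta|_V^2+(\theta-\theta^*)^\top J(\theta-\theta^*).
\end{equation}

\subsection{Proof of Theorem \ref{bayes}}

Here $\Phi_m=\Phi$ and $K=1+\kappa$. All bounds below hold on events of probability tending to one. Choose a deterministic sequence $\tau_n$ such that $n^{1/p}\tau_n\to\infty$, slowly enough that $\tau_n\max_iK(X_i)=o_P(1)$ and $\tau_n\log n\to0$. For $v=(\gamma,\lambda)$, set $Q_\theta(v)=\gamma-\Pn[\Lambda(v^\top\Gamma_\theta)]$, so that $L(\theta)=\sup_vQ_\theta(v)$.\bigskip

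\noindent\emph{Step 1: tilted weights.} Let $\chi_s$ be the characteristic function of $d\nu_s(w)=e^{sw-\Lambda(s)}d\nu(w)$. For $s_0$ small and $|s|\le s_0$, the laws $\nu_s$ have variance in $[1/2,2]$ and bounded third absolute moments. Thus, for some $t_0>0$,
\begin{equation}\label{cf}
|\chi_s(t)|\le(1+ct^2)^{-1/2}\qquad(|s|\le s_0,\ |t|\le t_0).
\end{equation}
A log-concave density is at most $Ce^{-c|w|}$. So in the log-concave case, after reducing $s_0$, the densities of the $\nu_s$ are unimodal and uniformly bounded. They have uniformly bounded variation, whence $|\chi_s(t)|\le C/|t|$. By continuity, $|\chi_s(t)|$ also stays away from one on compact subsets of $\{|s|\le s_0,\ t\ne0\}$. In this case \eqref{cf} therefore holds for all $t$, with a smaller $c$.\bigskip

\noindent\emph{Step 2: a local limit theorem.} For $\|v\|\le\tau_n$, tilt the law of $(W,\xi)$ by $e^{v^\top T_\theta}$. The variables remain independent, $W_i$ has law $\nu_{s_i}$ with $s_i=v^\top\Gamma_\theta(X_i)$, and $\xi$ is shifted by $\sigma_nv$. The characteristic function of $T_\theta/\sqrt n$ at $x$ then has modulus
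$$e^{-\sigma_n^2\|x\|^2/(2n)}\prod_{i=1}^n\left|\chi_{s_i}\left(x^\top\Gamma_\theta(X_i)/\sqrt n\right)\right|.$$
By the covariance assumption and compactness, the eigenvalues of $S(\theta)$ exceed some $4c_0>0$ on $\Theta$. Choose $R_0$ with $\mu_0[K^2\mathbf 1_{K>R_0}]<c_0$. By \eqref{ulln}, $\Pn[(e^\top\Gamma_\theta)^2\mathbf 1_{K\le R_0}]\ge2c_0$ for all $\theta$ and all unit vectors $e$. So at least $c_0n/R_0^2$ observations satisfy $c_0\le(e^\top\Gamma_\theta)^2\le R_0^2$.

By \eqref{cf}, the product is then at most $(1+c\|x\|^2/n)^{-cn}$ for $\|x\|\le t_0\sqrt n/R_0$, and for all $x$ in the log-concave case. This bound decreases with $n$ and is integrable for large $n$. When $\sigma_n=\log n$, the integral of the Gaussian factor over $\|x\|>t_0\sqrt n/R_0$ tends to zero. By Fourier inversion, $T_\theta/\sqrt n$ has a continuous density $f_{\theta,v}\le C$ under the tilted law. Undoing the tilt gives
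\begin{equation}\label{tilt}
\ell_n(\theta)=n^{-(k+1)/2}f_{\theta,v}(0)\exp\left(-nQ_\theta(v)+\tfrac12\sigma_n^2\|v\|^2\right),
\end{equation}
where $\sigma_n\|v\|\le\tau_n\log n\to0$.

Suppose that $\nabla Q_\theta(v)=0$. Under the tilted law, $T_\theta/\sqrt n$ has mean $\sigma_n^2v/\sqrt n=o(1)$ and covariance $S(\theta)+o_P(1)$. The third absolute moments of its $n$ centered summands add up to at most $Cn^{-1/2}\Pn[K^2]\max_iK(X_i)=o_P(1)$. Its characteristic function is thus $e^{-x^\top S(\theta)x/2}+o_P(1)$ on bounded sets. The integrable bound above yields, uniformly over such pairs $(\theta,v)$,
\begin{equation}\label{llt}
f_{\theta,v}(0)=(2\pi)^{-(k+1)/2}(\det S(\theta))^{-1/2}+o_P(1).
\end{equation}

\noindent\emph{Step 3: choice of the tilt.} We have $Q_\theta(0)=0$, $\nabla Q_\theta(0)=-(0,\bar g(\theta))$, and $\nabla^2Q_\theta(v)=-S(\theta)+o_P(1)$ uniformly for $\theta\in\Theta$ and $\|v\|\le\tau_n$. Let $\Theta_n=\{\theta:\|\bar g(\theta)\|\le c_1\tau_n\}$. If $c_1$ is small and $\theta\in\Theta_n$, then $Q_\theta<0$ on the sphere $\|v\|=\tau_n$. Being concave, $Q_\theta$ attains its global maximum inside this sphere. By \eqref{ident}, $\Theta_n$ shrinks to $\theta_0$.

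Write $\tilde\ell_n=(2\pi n)^{(k+1)/2}(\det V)^{1/2}\ell_n$. Applying \eqref{tilt} and \eqref{llt} at the maximizer, and Taylor's formula to $Q_\theta$, we get, uniformly on $\Theta_n$,
\begin{equation}\label{local}
\tilde\ell_n(\theta)=(1+o_P(1))e^{-nL(\theta)},\qquad L(\theta)=(\tfrac12+o_P(1))|\bar g(\theta)|_V^2.
\end{equation}
By H.4, $\Theta_n$ contains the ball of radius $Rn^{-1/p}$ around $\theta_0$. This proves the first assertion.

For $\theta\notin\Theta_n$, take $v=-c_2\tau_n(0,\bar g(\theta))/\|\bar g(\theta)\|$ with $c_2$ small. Then $Q_\theta(v)\ge c\tau_n\|\bar g(\theta)\|$. Since $\sqrt n\tau_n\to\infty$, \eqref{tilt} and \eqref{local} give $\tilde\ell_n(\theta)\le Ce^{-\sqrt n\|\bar g(\theta)\|}$ on all of $\Theta$. With $h=\sqrt n(\theta-\theta^*)$, \eqref{ident} turns this into $\tilde\ell_n(\theta)\le O_P(1)e^{-c\|h\|}$. For $h$ in a bounded set, H.4, \eqref{pyth} and \eqref{local} give
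$$\tilde\ell_n(\theta)=(1+o_P(1))\exp\left(-\tfrac n2|\zeta|_V^2-\tfrac12h^\top Jh\right),\qquad n|\zeta|_V^2=O_P(1).$$
Hence the posterior density of $h$ converges in probability to that of $\mathcal N(0,J^{-1})$ in $L^1((1+\|h\|)\,dh)$. It remains to use $\hat\theta-\theta^*=o_P(n^{-1/2})$, which is proved independently in the next subsection.

\subsection{Proof of Theorem \ref{upper}}

The optimal weights need not be uniformly close to one, so we do not linearize the first order conditions. We work instead with \eqref{primal}. The first lemma constructs weights of low cost, and the second bounds the effect of large weights.

\begin{lemma}\label{l1}
If $\theta_n\in\Theta$ is random and tends to $\theta_0$ in probability, then $L_m(\theta_n)\le(\frac12+o_P(1))|\bar g(\theta_n)|_V^2$.
\end{lemma}

\noindent\emph{Proof.} By \eqref{ulln}, $a=(0,\bar g(\theta_n))$ is $o_P(1)$. Choose a deterministic sequence $R_n\to\infty$ with $R_n\|a\|=o_P(1)$. The matrix $S_n=\Pn[\Gamma_{\theta_n}\Gamma_{\theta_n}^\top\mathbf 1_{K\le R_n}]$ tends to $\mathrm{diag}(1,V)$ in probability. When it is invertible, put
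$$u=-a^\top S_n^{-1}\Gamma_{\theta_n}\mathbf 1_{K\le R_n}.$$
Then $\Pn[u\Gamma_{\theta_n}]=-a$, so $u$ is feasible. Also $\max_i|u_i|=o_P(1)$ and $\Pn[u^2]=a^\top S_n^{-1}a$. The lemma follows from \eqref{primal} and \eqref{F}.\hfill$\square$

\begin{lemma}\label{l2}
Let $\delta_n\to0$ with $\delta_n\ge n^{-1/2}$, and let $u\in\R^n$ be random with $\Pn[F(u)]=O_P(\delta_n^2)$. There is a deterministic sequence $\eta_n\to0$ such that
$$\Pn\left[K|u|\mathbf 1_{|u|>\eta_n}\right]=o_P(r_n(\delta_n)).$$
\end{lemma}

\noindent\emph{Proof.} By a diagonal argument, it suffices to prove the estimate for each fixed $\eta>0$ in place of $\eta_n$. Let $A=\{i:|u_i|>\eta\}$. By \eqref{F}, there is $c_\eta\in(0,1]$ with $F(u_i)\ge c_\eta$ on $A$. Thus $|A|=O_P(n\delta_n^2)=o_P(n)$.

Fix $R\ge1$ and consider the event $\Pn[F(u)]\le R\delta_n^2$. For $i\in A$, put $t_i=\max(1,F(u_i)/R)$. Then $1\le t_i\le n\delta_n^2$ and $t_i\le F(u_i)/c_\eta$. By \eqref{rate},
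$$|u_i|\le\psi(Rt_i)\le R\psi(t_i)\le R\,r_n(\delta_n)\left(\frac{F(u_i)}{c_\eta\delta_n^2}\right)^{1/p'}.$$
Summing gives $(\Pn[|u|^{p'}\mathbf 1_A])^{1/p'}\le R(R/c_\eta)^{1/p'}r_n(\delta_n)$ on this event. As $R$ is arbitrary, the left side is $O_P(r_n(\delta_n))$. H\"older's inequality and \eqref{ui} finish the proof.\hfill$\square$\bigskip

Pairing the growth of a divergence with a moment condition through H\"older's inequality is a familiar device in distributionally robust optimization, see \cite{DN21}.

We now prove the theorem. Put $\delta_n=\max(e_m,n^{-1/2})$, $r_n=r_n(e_m)=r_n(\delta_n)$ and $\beta_n=n^{-1/2}+\|b_m\|\ge\delta_n$. We shall show that
\begin{equation}\label{goal}
\hat\theta_m-\theta^*=o_P(\beta_n+r_n).
\end{equation}
Arguing along subsequences, we may suppose that $r_n$ either tends to infinity or is bounded. In the first case \eqref{goal} holds because $\Theta$ is bounded. Suppose then that $r_n$ is bounded.\bigskip

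\noindent\emph{Step 1: the optimal cost.} Choose deterministic points $\theta_n$ with $\|\mu_0[\Phi_m(\theta_n,.)]\|\le2\delta_n$. By H.5, $g(\theta_n)\to0$, so $\theta_n\to\theta_0$. Chebyshev's inequality gives $\bar g(\theta_n)=O_P(\delta_n)$. By Lemma \ref{l1},
$$L_m(\hat\theta_m)\le L_m(\theta_n)+n^{-2}=O_P(\delta_n^2).$$
In particular, with probability tending to one, the minimum in \eqref{primal} for $L_m(\hat\theta_m)$ is finite and attained at some $u$.\bigskip

\noindent\emph{Step 2: a first rate.} Apply Lemma \ref{l2} to $u$, and set
$$u'=u\mathbf 1_{|u|\le\eta_n},\qquad a=-\Pn[u'\Phi_m(\hat\theta_m,.)].$$
The constraint on $u$ and the expansion in \eqref{F} give
\begin{equation}\label{split}
\bar g(\hat\theta_m)=a+o_P(r_n),\qquad\Pn[u'^2]\le(2+o(1))L_m(\hat\theta_m).
\end{equation}
By the Cauchy--Schwarz inequality, $a=O_P(\delta_n)$. Hence \eqref{ident} and \eqref{g0} yield $\hat\theta_m-\theta_0=O_P(\beta_n)+o_P(r_n)$. In particular $\hat\theta_m$ is consistent.\bigskip

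\noindent\emph{Step 3: comparison with $\theta^*$.} By consistency and \eqref{ulln}, the empirical second moment matrix of $\Phi_m(\hat\theta_m,.)$ tends to $V$. Therefore
$$|a|_V^2=-\Pn\left[u'\,a^\top V^{-1}\Phi_m(\hat\theta_m,.)\right]\le(1+o_P(1))\,|a|_V\,(\Pn[u'^2])^{1/2}.$$
By H.6, $\bar g(\theta^*)=\zeta+o_P(\beta_n)$, and $\zeta=O_P(\beta_n)$. Using \eqref{split}, the definition of $\hat\theta_m$ and Lemma \ref{l1} at $\theta^*$, we obtain
$$|a|_V^2\le(2+o_P(1))\left(L_m(\theta^*)+n^{-2}\right)\le|\zeta|_V^2+o_P(\beta_n^2).$$
On the other hand, \eqref{split}, H.6 and Step 2 give
$$a=\bar g(\theta_0)+G(\hat\theta_m-\theta_0)+o_P(\beta_n+r_n),$$
where each term is $O_P(\beta_n+r_n)$. By \eqref{pyth},
$$|a|_V^2=|\zeta|_V^2+(\hat\theta_m-\theta^*)^\top J(\hat\theta_m-\theta^*)+o_P\left((\beta_n+r_n)^2\right).$$
Since $J$ is positive definite, comparing the two estimates of $|a|_V^2$ proves \eqref{goal}.

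For $\Phi_m=\Phi$ we have $b_m=0$, $e_m=0$ and $r_n(0)\le\psi(1)n^{-1/2}$, so \eqref{goal} is the stated expansion of $\hat\theta$. Subtracting it from \eqref{goal} and using \eqref{g0} completes the proof.

\subsection{Proof of Theorem \ref{lower}}

We add rare atoms to a bounded law, so that the cheapest way to satisfy the second constraint is to reweight them. This moves the mean of the first coordinate by much more than $\varepsilon_n$.

By \eqref{univ} and the hypothesis, $\sqrt n\,\varepsilon_n\to\infty$ along $I$. We may thus assume that $\delta=\varepsilon_n$ in \eqref{rate} for $n\in I$. By \eqref{F}, there is $C_0$ such that
\begin{equation}\label{l1norm}
\Pn[F(u)]\le x\le1\quad\Longrightarrow\quad\Pn[|u|]\le C_0\sqrt x.
\end{equation}

\noindent\emph{Step 1: construction of the law.} Set $n_0=1$. We define $(n_j,\alpha_j,y_j,z_j)$ by induction on $j\ge1$. Let $B=\max(1,y_1,\dots,y_{j-1})$, and choose $A=A_j\ge2^j$ with $BC_0\sqrt{3/A}\le1/8$. For $n\in I$, write $\varepsilon=\varepsilon_n$ and $r=r_n(\varepsilon_n)$. By \eqref{rate}, there are $t\in[1,n\varepsilon^2]$ and $u^*\in\R$ such that
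$$F(u^*)\le t,\qquad|u^*|(\varepsilon^2/t)^{1/p'}\ge r/2.$$
Define
$$\alpha=\frac{A\varepsilon^2}{t},\qquad z=\frac{At}{|u^*|\varepsilon},\qquad\tau=\min\Big(\frac12,\frac r{2A^3}\Big),\qquad y=\frac{\tau z}{\varepsilon},$$
and $\eta=16(\psi(1)\varepsilon^2+A/\sqrt n)$. Along $I$ we have $\varepsilon\to0$, $\sqrt n\,\varepsilon\to\infty$ and $r/\varepsilon\to\infty$, while $A$ is fixed. In particular $\eta=o(\varepsilon)$. We can therefore choose $n=n_j>n_{j-1}$ in $I$ so that
\begin{equation}\label{choice}
\alpha\le\frac{2^{-j-1}}{n_{j-1}},\qquad\frac{8A}{\sqrt n}\le\varepsilon\le\tau,\qquad a_n\le\frac1{8A^3},\qquad\sup_{|u|\le\eta}F(u)\le\frac{\varepsilon^2}A.
\end{equation}
Let $\alpha_j,y_j,z_j$ be the corresponding values. Then $0<z_j\le y_j$ and
$$\alpha_j^{1/p}y_j\le\frac{A^{1/p-2}\,r}{2|u^*|(\varepsilon^2/t)^{1/p'}}\le\frac1A\le2^{-j}.$$

An observation $X=(Y,Z)$ is generated as follows. With probability $\alpha_j$, it has \emph{level} $j$ and equals $\pm(y_j,z_j)$ with a fair sign. With the remaining probability, which is at least $1/2$, it has level zero and is uniform on the four points $(\pm1,0)$, $(0,\pm1)$. This law $\mu_0$ is symmetric, the $p$-th absolute moments of $Y$ and $Z$ are at most $2$, and the eigenvalues of $V$ are at least $1/4$. Since $\Phi$ is affine in $\theta$, H.1 to H.6 hold with $\theta_0=0$, $G=(-1,0)^\top$ and $b_m=(0,-\varepsilon_m)$.\bigskip

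\noindent\emph{Step 2: a likely event.} Take $n=n_j$, with the notation of stage $j$. Let $Y^\circ,Z^\circ$ be $Y,Z$ multiplied by the indicator that the level is less than $j$. They are centered and bounded by $B$. The following properties hold together with probability tending to one as $j\to\infty$.
\begin{itemize}
\item No observation has level greater than $j$, because $n_j\sum_{l>j}\alpha_l\le2^{-j}$.
\item The number $N$ of observations of level $j$ equal to $\mathrm{sign}(u^*)(y,z)$ is at least $n\alpha/4$, because it is binomial with mean $n\alpha/2\ge A/2$.
\item Each of the points $(0,\pm1)$ is observed at least $n/16$ times.
\item $|\Pn[Z]|$, $|\Pn[Y^\circ]|$ and $|\Pn[Z^\circ]|$ are at most $A/\sqrt n$, by Chebyshev's inequality.
\end{itemize}
We work on this event. Let $\mathcal U$ be the set of $u\in\R^n$ with $\Pn[u]=0$ and $\Pn[(1+u)Z]=\varepsilon$. A vector $u$ is feasible for $L_m(\theta)$ exactly when $u\in\mathcal U$ and $\Pn[(1+u)Y]=\theta$.\bigskip

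\noindent\emph{Step 3: $\mathcal U$ contains a vector of cost at most $2\varepsilon^2/A$.} On the $N$ observations above, put $u_i=su^*$, where
$$s=\frac{n\varepsilon}{N|u^*|z}=\frac{n\alpha}{NA^2}\le\frac4{A^2}\le1.$$
Their contribution to $\Pn[uZ]$ is $\varepsilon$. By convexity, their contribution to $\Pn[F(u)]$ is at most $Nst/n=\varepsilon^2/A$. Their contribution to $\Pn[u]$ has modulus $\varepsilon/z\le\psi(1)\varepsilon^2$, since $|u^*|\le t\psi(1)$.

Give $u$ one constant value on the observations $(0,1)$, another on the observations $(0,-1)$, and the value zero elsewhere. The two equations defining $\mathcal U$ determine these constants, and both have modulus at most $\eta$. By \eqref{choice}, they add at most $\varepsilon^2/A$ to the cost.\bigskip

\noindent\emph{Step 4: every vector of low cost moves the parameter.} Let $u\in\mathcal U$ satisfy $\Pn[F(u)]\le3\varepsilon^2/A$. By \eqref{l1norm}, both $|\Pn[(1+u)Y^\circ]|$ and $|\Pn[(1+u)Z^\circ]|$ are at most
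$$A/\sqrt n+BC_0\varepsilon\sqrt{3/A}\le\varepsilon/4.$$
On the sample, $Y-Y^\circ=(\tau/\varepsilon)(Z-Z^\circ)$. Since $\varepsilon\le\tau$,
$$\Pn[(1+u)Y]=\Pn[(1+u)Y^\circ]+\frac\tau\varepsilon\left(\varepsilon-\Pn[(1+u)Z^\circ]\right)\in\Big[\frac\tau2,\frac{3\tau}2\Big]\subset\Theta.$$
Applied to the vector of Step 3, this shows that $\inf_\Theta L_m\le2\varepsilon^2/A$. Hence $L_m(\hat\theta_m)\le2\varepsilon^2/A+n^{-2}\le3\varepsilon^2/A$. Applied to an optimal vector for $\hat\theta_m$, it then shows that $\hat\theta_m\ge\tau/2$.

Finally, $\hat\theta=O_P(n^{-1/2})$ by Theorem \ref{upper}, whereas $\sqrt n\,\tau\ge8A_j\to\infty$. With probability tending to one along $(n_j)$,
$$\hat\theta_m-\hat\theta\ge\tau/4=\min\{1/8,\ r/(8A^3)\}\ge\min\{1/8,\ a_nr\}.$$

\subsection{Proof of Corollary \ref{cor}}

In an admissible model, $e_m\le\|b_m\|\le R\varepsilon_n$ for some $R\ge1$ and all large $n$. Replacing $t$ by $\max(1,t/R^2)$ in \eqref{rate}, and using $\psi(R^2t)\le R^2\psi(t)$, we find $r_n(R\varepsilon_n)\le R^4r_n(\varepsilon_n)$. Sufficiency in (i) and (ii) now follows from Theorem \ref{upper}.

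If the condition in (i) fails, the ratio $r_n(\varepsilon_n)/(\varepsilon_n+n^{-1/2})$ tends to infinity along some set $I$. Apply Theorem \ref{lower} with $a_n$ equal on $I$ to the inverse square root of this ratio. In the resulting model, $\hat\theta_m-\hat\theta$ is not $O_P(\varepsilon_n+n^{-1/2})$. If the condition in (ii) fails, take $I$ along which $r_n(\varepsilon_n)\to\infty$, and $a_n=1/r_n(\varepsilon_n)$ on $I$. Then $|\hat\theta_m-\hat\theta|\ge1/8$ with probability tending to one along a subsequence, although $\hat\theta$ is consistent.

For (iii), put $\omega(T)=\sup_{1\le t\le T}\psi(t)t^{-1/p'}$, so that $r_n(\varepsilon)=\delta^{2/p'}\omega(n\delta^2)$. If $\omega$ is bounded, then $r_n(\varepsilon)\le C\delta$ for $\delta\le1$, because $p'\le2$. Both conditions then hold for all sequences. If $\omega$ is unbounded, take $\varepsilon_n=\max(n^{-1/4},\omega(\sqrt n)^{-1/4})$. For large $n$,
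$$r_n(\varepsilon_n)\ge\varepsilon_n^2\,\omega(\sqrt n)\ge\omega(\sqrt n)^{1/2}\to\infty,$$
so both conditions fail.

By the definition of $\psi$, the function $\omega$ is bounded if and only if $F(u)\ge c|u|^{p'}-C$ on $\R$ for some $c,C$. By conjugation, this is equivalent to a bound $\Lambda_0(s)\le C(1+|s|^p)$ on $\R$, that is, to $\Lambda(s)=O(|s|^p)$.

Let finally $\Lambda=\Lambda_\nu$. The lower bound on $F$ and Chernoff's inequality $\nu(|w-1|\ge x)\le e^{-F(x)}+e^{-F(-x)}$ give the integrability of $\exp(c|w|^{p'})$ for small $c$. Conversely, this integrability and Young's inequality $sw\le c|w|^{p'}+C|s|^p$ give $\Lambda_\nu(s)=O(|s|^p)$.

\begin{thebibliography}{HHY96}

\bibitem[AGS17]{AGS17} I. Andrews, M. Gentzkow and J. M. Shapiro. Measuring the sensitivity of parameter estimates to estimation moments. \emph{Quart. J. Econ.}, 132, 2017.

\bibitem[BC12]{BC12} M. Broniatowski and Z. Cao. Weighted sampling, maximum likelihood and minimum divergence estimators. arXiv:1207.6606, 2012.

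\bibitem[BSS19]{BSS19} L. Bornn, N. Shephard and R. Solgi. Moment conditions and Bayesian nonparametrics. \emph{J. R. Stat. Soc. B}, 81, 2019.

\bibitem[CSS18]{CSS18} S. Chib, M. Shin and A. Simoni. Bayesian estimation and comparison of moment condition models. \emph{J. Amer. Statist. Assoc.}, 113, 2018.

\bibitem[Dan54]{Dan54} H. E. Daniels. Saddlepoint approximations in statistics. \emph{Ann. Math. Statist.}, 25, 1954.

\bibitem[DN21]{DN21} J. C. Duchi and H. Namkoong. Learning models with uniform performance via distributionally robust optimization. \emph{Ann. Statist.}, 49, 2021.

\bibitem[FS21]{FS21} J.-P. Florens and A. Simoni. Gaussian processes and Bayesian moment estimation. \emph{J. Bus. Econom. Statist.}, 39, 2021.

\bibitem[GC19]{GC19} S. Ghosh and S. Chaudhuri. Maximum likelihood under constraints: degeneracies and random critical points. arXiv:1910.01396, 2019.

\bibitem[GG97]{GG97} F. Gamboa and E. Gassiat. Bayesian methods and maximum entropy for ill-posed inverse problems. \emph{Ann. Statist.}, 25, 1997.

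\bibitem[HHY96]{HHY96} L. P. Hansen, J. Heaton and A. Yaron. Finite-sample properties of some alternative GMM estimators. \emph{J. Bus. Econom. Statist.}, 14, 1996.

\bibitem[KOE13]{KOE13} Y. Kitamura, T. Otsu and K. Evdokimov. Robustness, infinitesimal neighborhoods, and moment restrictions. \emph{Econometrica}, 81, 2013.

\bibitem[KS97]{KS97} Y. Kitamura and M. Stutzer. An information-theoretic alternative to generalized method of moments estimation. \emph{Econometrica}, 65, 1997.

\bibitem[LR09]{LR09} J.-M. Loubes and P. Rochet. Regularization with approximated $L^2$ maximum entropy method. arXiv:0906.0562, 2009.

\bibitem[New85]{New85} W. K. Newey. Generalized method of moments specification testing. \emph{J. Econometrics}, 29, 1985.

\bibitem[NM94]{NM94} W. K. Newey and D. McFadden. Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, vol. 4, 1994.

\bibitem[NS04]{NS04} W. K. Newey and R. J. Smith. Higher order properties of GMM and generalized empirical likelihood estimators. \emph{Econometrica}, 72, 2004.

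\bibitem[Owe91]{Owe91} A. Owen. Empirical likelihood for linear models. \emph{Ann. Statist.}, 19, 1991.

\bibitem[PP89]{PP89} A. Pakes and D. Pollard. Simulation and the asymptotics of optimization estimators. \emph{Econometrica}, 57, 1989.

\bibitem[PS11]{PS11} P. Parente and R. J. Smith. GEL methods for nonsmooth moment indicators. \emph{Econometric Theory}, 27, 2011.

\bibitem[QL94]{QL94} J. Qin and J. Lawless. Empirical likelihood and general estimating equations. \emph{Ann. Statist.}, 22, 1994.

\bibitem[Roc10]{Roc10} P. Rochet. Semiparametric efficiency of GMM under approximate constraints. arXiv:1011.4881, 2010.

\bibitem[Roc12]{Roc12} P. Rochet. Bayesian interpretation of generalized empirical likelihood by maximum entropy. arXiv:1202.6469, 2012.

\bibitem[Sch05]{Sch05} S. M. Schennach. Bayesian exponentially tilted empirical likelihood. \emph{Biometrika}, 92, 2005.

\bibitem[Sch07]{Sch07} S. M. Schennach. Point estimation with exponentially tilted empirical likelihood. \emph{Ann. Statist.}, 35, 2007.

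\end{thebibliography}

\end{document}
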